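\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{A}

\let\Pr\relax
\DeclareMathOperator\Pr{\mathbb{P}}
\DeclareMathOperator\E{\mathbb{E}}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\diag{diag}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Optimal Chernoff Bounds for Markov Chains Without Mixing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

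\begin{abstract}
We show that finite sample tail bounds with the large deviations rate hold for Markov chains with no assumption of positivity, irreducibility or mixing. For a chain on $s$ states, a deviation of $\sum_{j=1}^n f(X_j)$ whose large deviations cost is $r$ has probability at most $e^{-r}\sum_{j=0}^{s-2} r^j/j!$, after a shift of the threshold by at most $s-1$ times the range of $f$. This holds for every transition matrix, initial distribution and sample size, and the function of $r$ is the best possible at every $s$ and every $r$. We then remove the fini\-te\-ness of the state space in two ways. Under Doeblin's original condition the number of states is replaced, on an explicit range of tilts, by a multiple of the number of metastable wells, however slowly the chain moves between them. For kernels of finite rank it is replaced by the rank, and for quantum trajectories by twice the dimension of the Hilbert space, at all tilts. We also obtain a multiplicative ergodic theorem that is uniform in the transition kernel.
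\end{abstract}

\section{Introduction}

Consider a Markov chain $(X_n)_{n\ge0}$ on a measurable space $\calX$, with transition kernel $P$ and natural filtration $(\calF_n)$. We write $\Pr_q$ for its law when $X_0$ has distribution $q$, and $\Pr_x$ when $X_0=x$. Given a measurable $f:\calX\to[a,b]$, where $a<b$, put $S_n:=\sum_{j=1}^n f(X_j)$ and
\begin{gather*}
\Lambda_n(\theta):=\frac1n\log\sup_x\E_x e^{\theta S_n},\qquad
\Lambda(\theta):=\lim_{n\to\infty}\Lambda_n(\theta)=\inf_n\Lambda_n(\theta),\\
\Lambda^*(\mu):=\sup_{\theta\ge0}\,\{\theta\mu-\Lambda(\theta)\}.
\end{gather*}
The limit exists by subadditivity. If $\calX$ is finite and $P$ is irreducible, then $e^{\Lambda(\theta)}$ is the Perron-Frobenius eigenvalue of the matrix $P(x,y)e^{\theta f(y)}$, and $\Lambda^*$ is the large deviations rate of the upper tail of $S_n/n$. On general spaces $\Lambda^*$ is the rate in the G\"artner-Ellis theorem, see \citet{DZ98}, taken from the worst initial state.

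For IID sequences \citet{Chernoff52} proved that $\Pr(S_n\ge n\mu)\le e^{-r}$, where $r=n\Lambda^*(\mu)$. The distribution, the sample size and the threshold enter this bound only through the single number $r$. This is what allows it to be applied to a whole family of models at once, as one must in order to build confidence intervals or to analyze bandit algorithms. Markovian versions of these problems call for the same kind of bound, see \citet{Moulos19}. We ask how large a tail probability of a Markov chain can be when $r$ is given, and we find that the answer is controlled by the size of the memory of the chain, regardless of how fast the chain mixes.

\subsection{Finite State Spaces}

The standard route to the rate $\Lambda^*$ is the martingale $e^{\theta S_n-n\Lambda(\theta)}v_\theta(X_n)$, where $v_\theta$ is the right Perron-Frobenius eigenvector. It leads to the prefactor $\max v_\theta/\min v_\theta$, or to variants of it, see \citet{DZ98,WH17} and, for queues, \citet{Duffield94}. \citet{MA19} proved that this ratio is bounded in $\theta\ge0$ under two assumptions on the positivity pattern of $P$, and so obtained a bound $K(P,f)e^{-r}$. Their work is our starting point. The constant $K(P,f)$ is unbounded as $P$ varies, even on two states, and can be infinite without their assumptions.

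The other known bounds have different costs. The method of types of \citet{DLS81} is uniform in $P$, but its prefactor is a power of $n$, so it gives nothing at a fixed confidence level. For reversible chains the spectral theorem gives the exact rate, with a prefactor that involves the density of $q$ with respect to the stationary distribution, while for nonreversible chains that argument gives the rate of a symmetrized chain \citep{Lezaud98,Wu00}. Hoeffding and Bernstein type inequalities replace $\Lambda^*$ by a smaller rate, expressed through a spectral gap, a mixing time or a hitting time \citep{LP04,CLLM12,Paulin15,Moulos20,FJS21,Kachaiev26}.

Our bounds are stated in terms of the tail of a sum of $m$ independent standard exponential random variables,
\[
G_m(r):=e^{-r}\sum_{j=0}^{m-1}\frac{r^j}{j!},\quad\text{for } r\ge0,
\]
with $G_m(r):=1$ for $r<0$ and $G_m(\infty):=0$. We make no attempt to estimate the eigenvector. Instead we cut the trajectory at the record lows of $v_\theta(X_n)$. Between two records the eigenvector ratio has the favorable sign, and the number of records is limited by the number of states.

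\begin{theorem}\label{thm:finite}
Let $P$ be any stochastic matrix on $s$ states, and let $\pi$ be a stationary distribution of $P$. Suppose that $f>\pi(f)$ on exactly $m\ge1$ states, and put $\delta:=\sum_x(f(x)-\pi(f))^+$, so that $m\le s-1$ and $\delta\le m(b-a)$. Then, for all $q$, $n$ and $\mu$,
\[
\Pr_q(S_n\ge n\mu+\delta)\le G_m\big(n\Lambda^*(\mu)\big).
\]
\end{theorem}

\begin{remark}
Both the function $G_m$ and the shift $\delta$ are optimal, by Proposition~\ref{prop:sharp}. For every $m$ and $r$ the value $G_m(r)$ is approached by irreducible chains on $m+1$ states, even if $\delta$ is replaced by a larger constant.
\end{remark}

\begin{remark}
On two states the bound is $e^{-r}$. In general $G_m(r)\le(er/m)^me^{-r}$ for $r\ge m$, so the exponent is $r(1-o(1))$ as soon as $r/m\to\infty$, uniformly over all chains. For one fixed chain with $m\ge2$ that meets the assumptions of \citet{MA19}, their bound is the smaller one when $r$ is large enough. Lower tails follow, here and below, by passing to $-f$.
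\end{remark}

\begin{remark}
The proof gives an inequality that is uniform in time, and it applies to controlled chains under adaptive policies (Remark~\ref{rem:control}). In continuous time there is no shift and equality can occur (Section~\ref{sec:ct}). That case is close to existing results. The relevant supremum then has a phase-type law \citep{Asmussen95}, and Erlang laws are known to be extremal among phase-type laws of a given order in several senses \citep{AS87,OC99,HHHT19}.
\end{remark}

\subsection{General State Spaces}

On large or infinite spaces the eigenfunction is usually controlled through a minorization of the kernel, as in \citet{INN85} and \citet{KM03}. The resulting constants degenerate when the chain has a bottleneck. We use only an upper bound on the kernel, which is Doeblin's condition in its original form, see Section V.5 of \citet{Doob53}.

\begin{assumption}\label{as:D}
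There are integers $k,\tau\ge1$, a number $\eta\in[0,1)$ and a probability measure $\nu$ such that $\nu(U)\le1/k$ implies $P^\tau(x,U)\le\eta$ for all $x$.
\end{assumption}

This places no restriction on the mixing time. For instance, every chain on $s$ states satisfies it with $k=s+1$, $\tau=1$, $\eta=0$ and $\nu$ uniform.

\begin{theorem}\label{thm:doeblin}
Assume A\,\ref{as:D}, and let $\theta>0$ be such that $\kappa:=\eta e^{\theta(\tau+1)(b-a)}<1$. Then, for all $q$, $n$ and $\mu$,
\[
\Pr_q\big(S_n\ge n\mu+2k(\tau+1)(b-a)\big)\le(1-\kappa)^{-k}\,G_k\big(n(\theta\mu-\Lambda(\theta))\big).
\]
In particular, the argument of $G_k$ is $n\Lambda^*(\mu)$ when the optimal tilt has $\kappa<1$.
\end{theorem}

\begin{remark}\label{rem:wells}
Suppose that the chain has $\ell$ wells and local mixing time $\tau$, in the sense that each $P^\tau(x,\cdot)$ is within $1/8$ in total variation of some mixture of $\ell$ fixed distributions. Taking $\nu$ to be their average gives A\,\ref{as:D} with $k=8\ell$ and $\eta=1/4$, and then $\kappa\le1/2$ for $\theta\le\log2/((\tau+1)(b-a))$. The size of the space, the weights of the wells and the time needed to pass between them do not enter the constants.
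\end{remark}

\begin{remark}
If $P^\tau(x,\cdot)\le C\nu$ for all $x$, then A\,\ref{as:D} holds with $\eta=C/k$ for every $k>C$, so every tilt is covered. Under A\,\ref{as:D} alone some restriction on the tilt is necessary, by Example~\ref{ex:tunnel}.
\end{remark}

\subsection{Finite Rank and Quantum Chains}

A second way to limit the memory of a process is linear algebraic, and goes back at least to \citet{Heller65}.

\begin{assumption}\label{as:rank}
There is a real vector space $\calV$ of bounded measurable functions on $\calX$, of dimension at most $d$ and containing $\one$, such that $P\big((g\circ f)\phi\big)\in\calV$ for all $\phi\in\calV$ and all bounded measurable $g$.
\end{assumption}

If $P$ has rank $d$, then its range serves as $\calV$ for every $f$. This covers IID sequences, with $d=1$, and hidden Markov models with $d$ hidden states and arbitrary outputs.

A \emph{quantum trajectory} in dimension $D$ is specified by finitely many complex $D\times D$ matrices $L_i$ with $\sum_iL_i^*L_i=I$. From a density matrix $\varrho$, the outcome $i$ occurs with probability $\tr(L_i\varrho L_i^*)$, and $\varrho$ is then replaced by $L_i\varrho L_i^*$ normalized to have trace one. The pairs $X_n=(i_n,\varrho_n)$ form a Markov chain, and we take $f$ to be a function of the outcome. For large deviations and concentration in quantum Markov models see \citet{HMO07} and \citet{GGG23}. Here A\,\ref{as:rank} holds with $d=D^2$, but the correct parameter turns out to be linear in $D$.

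\begin{theorem}\label{thm:rank}
Assume A\,\ref{as:rank}, or let the chain be a quantum trajectory in dimension $D$ and put $d:=2D$. Then, for all $q$, $n$ and $\mu$ with $r:=n\Lambda^*(\mu)\ge d$,
\[
\Pr_q\big(S_n\ge n\mu+2d(b-a)\big)\le\Big(\frac{2er}{d}\Big)^{d}e^{-r},
\]
where the right hand side is zero if $r=\infty$.
\end{theorem}

\begin{remark}
Unlike Theorem~\ref{thm:finite}, Theorems~\ref{thm:doeblin} and~\ref{thm:rank} are not claimed to have optimal constants. Their powers of $r$, namely $k-1$, $d$ and $2D$, cannot be lowered below $k-3$, $d-2$ and $2D-4$ respectively, by Proposition~\ref{prop:sharp} and Example~\ref{ex:quantum}.
\end{remark}

\subsection{Organization of Paper}

Section~\ref{sec:prelim} reduces all three theorems to maximal inequalities for one process. Sections~\ref{sec:finite}, \ref{sec:doeblin} and~\ref{sec:rank} prove Theorems~\ref{thm:finite}, \ref{thm:doeblin} and~\ref{thm:rank}, each followed by examples that show its limits. Section~\ref{sec:ergodic} gives the multiplicative ergodic theorem (Theorem~\ref{thm:ergodic}).

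\section{The Tilted Sum and Its Maximum}\label{sec:prelim}

\subsection{Construction}

For $\theta>0$ let
\[
M_\theta:=\sup_{n\ge0}\,\{\theta S_n-n\Lambda(\theta)\}.
\]
For any shift $c$ we have
\begin{equation}\label{eq:reduce}
\{S_n\ge n\mu+c\}\subseteq\{M_\theta\ge n(\theta\mu-\Lambda(\theta))+\theta c\},
\end{equation}
so it is enough to bound the tail of $M_\theta$. A positive eigenfunction need not exist in our generality. We therefore fix $\epsilon>0$ and work with
\begin{gather*}
w:=\theta f-\Lambda(\theta)-\epsilon,\qquad W_n:=\sum_{j=1}^nw(X_j),\\
M:=\sup_{n\ge0}W_n,\qquad v(x):=\sum_{n\ge0}\E_xe^{W_n}.
\end{gather*}
As $\epsilon\downarrow0$ we have $M\uparrow M_\theta$. Hence, if $\Pr_q(M\ge R)\le\Psi_\epsilon(R)$ for all $R$, and $\Psi_\epsilon$ converges pointwise to a continuous function $\Psi$, then $\Pr_q(M_\theta\ge R)\le\Psi(R)$. Bounds on exponential moments pass to the limit by monotone convergence. We will use these facts without further mention. Note also that $\theta a\le\Lambda(\theta)\le\theta b$.

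\subsection{Two Lemmas}

\begin{lemma}\label{lem:ville}
The function $v$ is bounded and at least $1$, and $e^{W_n}v(X_n)$ is a supermartingale. Moreover $\E_xe^M\le v(x)$, and $W_n\to-\infty$ almost surely. For every stopping time $T$ and every real $y$, on $\{T<\infty\}$,
\[
\Pr_q\big(\exists\,n\ge T:\ W_n-W_T\ge y\ \text{and}\ v(X_n)\ge v(X_T)\ \big|\ \calF_T\big)\le e^{-y}.
\]
\end{lemma}
\begin{proof}
The series defining $v$ converges uniformly, because $\sup_x\E_xe^{W_n}=e^{-n\epsilon+o(n)}$, and its first term is $1$. This gives the claims about $v$, $M$ and $W_n$. The Markov property gives $P(e^wv)=v-1\le v$. On the displayed event the nonnegative supermartingale $e^{W_n-W_T}v(X_n)/v(X_T)$, $n\ge T$, which starts at $1$, reaches $e^y$. The maximal inequality of \citet{Ville39} bounds the probability of this by $e^{-y}$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $\calG_0\subseteq\dots\subseteq\calG_m$ be $\sigma$-fields, and let $Y_j$ be $\calG_j$-measurable with $\Pr(Y_j>c+y\mid\calG_{j-1})\le e^{-y}$ for all $y\ge0$. Then $\Pr(Y_1+\dots+Y_m\ge mc+r)\le G_m(r)$ for all $r$.
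\end{lemma}
\begin{proof}
Let $E_1,\dots,E_m$ be standard exponential variables, independent of each other and of $\calG_m$. Conditioning on $\calG_{j-1}$ and $E_{j+1},\dots,E_m$ shows that the tail probabilities of $Y_1+\dots+Y_j+E_{j+1}+\dots+E_m$ do not decrease when $Y_j$ is replaced by $c+E_j$. Apply this for $j=m,\dots,1$.
\end{proof}

\section{Optimal Chernoff Bound for Finite Chains}\label{sec:finite}

\subsection{The Record Decomposition}

\begin{proposition}\label{prop:finite}
In the setting of Theorem~\ref{thm:finite}, for all $\theta>0$ and all $r$,
\[
\Pr_q(M_\theta\ge\theta\delta+r)\le G_m(r).
\]
\end{proposition}
\begin{proof}
Jensen's inequality under $\Pr_\pi$ gives $\Lambda(\theta)\ge\theta\pi(f)$. So the set $A:=\{x:w(x)>0\}$ has at most $m$ elements, and $\sum_{x\in A}w(x)\le\theta\delta$. Define the stopping times
\begin{align*}
T_1&:=\inf\{n\ge1:X_n\in A\},\\
T_{j+1}&:=\inf\{n>T_j:X_n\in A,\ v(X_n)<v(X_{T_j})\},
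\end{align*}
with $T_{j+1}:=\infty$ if $T_j=\infty$. The states $X_{T_j}$ are distinct elements of $A$, so $T_{m+1}=\infty$. Put
\[
Y_j:=\sup\{W_n-W_{T_j}:T_j\le n<T_{j+1}\}
\]
if $T_j<\infty$, and $Y_j:=0$ otherwise. Then $Y_j$ is nonnegative and $\calF_{T_{j+1}}$-measurable. We have $W_n\le0$ for $n<T_1$, and $W_{T_{j+1}}\le W_{T_j}+Y_j+w(X_{T_{j+1}})$ when $T_{j+1}<\infty$. Therefore
\[
M\le\theta\delta+Y_1+\dots+Y_m.
\]
Suppose that $Y_j>y\ge0$, and let $n$ be the first time after $T_j$ at which $W_n-W_{T_j}>y$. Then $W_n>W_{n-1}$, so $X_n\in A$. Since $n<T_{j+1}$, this forces $v(X_n)\ge v(X_{T_j})$. By Lemma~\ref{lem:ville} we get $\Pr_q(Y_j>y\mid\calF_{T_j})\le e^{-y}$, and Lemma~\ref{lem:sum} with $\calG_j=\calF_{T_{j+1}}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Combine Proposition~\ref{prop:finite} with \eqref{eq:reduce}, and let $\theta\mu-\Lambda(\theta)$ approach its supremum.
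\end{proof}

\begin{remark}\label{rem:control}
Suppose that at each step a controller picks the current row of the transition matrix from a finite list, using the whole past. Let $\Lambda(\theta)$ and $\pi(f)$ now denote the largest values of these quantities over the matrices $P_\sigma$ of the stationary deterministic policies $\sigma$ and their stationary distributions. Then Theorem~\ref{thm:finite} holds under every policy.

All that the proof needs is a positive $v$ with $P_\sigma(e^wv)\le v$ for every $\sigma$, and this comes from policy improvement, as in \citet{HM72}. Each $A_\sigma:=P_\sigma\diag(e^w)$ has spectral radius below $1$. Among the vectors $v_\sigma:=(I-A_\sigma)^{-1}\one$ let $v$ have the largest sum of entries. If changing one row of its policy gave a policy $\sigma'$ with $\one+A_{\sigma'}v>v$ in that row, then $v_{\sigma'}-v=(I-A_{\sigma'})^{-1}(\one+A_{\sigma'}v-v)$ would be nonnegative and nonzero, a contradiction.
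\end{remark}

\subsection{Continuous Time and Optimality}\label{sec:ct}

Let $Q$ be an irreducible generator on a finite set, with stationary distribution $\pi$, and let $\Lambda_Q(\theta)$ be the largest real eigenvalue of $Q+\theta\diag(f)$. With $m$ as in Theorem~\ref{thm:finite},
\begin{equation}\label{eq:ct}
\Pr_q\Big(\int_0^tf(X_u)\,du\ge t\mu\Big)\le G_m\big(t\Lambda_Q^*(\mu)\big).
\end{equation}
To see this take $w=\theta f-\Lambda_Q(\theta)$ and $W_t=\int_0^tw(X_u)\,du$, and let $v$ be the positive right eigenvector, so that $e^{W_t}v(X_t)$ is a martingale. Define $T_j$ and $Y_j$ as before, allowing $T_1=0$. The process $W$ increases only while the chain is in $A$, so the bound on $Y_j$ is unchanged. It is also continuous, so $\sup_tW_t\le Y_1+\dots+Y_m$ with no shift.

\begin{example}\label{ex:cycle}
Let $Q$ move around the cycle $1\to2\to\dots\to m\to0\to1$ at rate $1$, and let $f(x)=1\{x\ne0\}$. The eigenvalue satisfies $(\Lambda_Q+1-\theta)^m(\Lambda_Q+1)=1$, with both bases positive. Hence $\theta-\Lambda_Q(\theta)=1-(\Lambda_Q(\theta)+1)^{-1/m}$ increases to $1$, and $\Lambda_Q^*(1)=1$. From state $1$, the chain avoids $0$ up to time $t$ with probability $G_m(t)$. So \eqref{eq:ct} is an equality at $\mu=1$ for every $t$.
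\end{example}

\begin{proposition}\label{prop:sharp}\hfill
\begin{enumerate}[label=(\alph*)]
\item For all $m\ge1$, $r>0$ and $c\ge0$ there are irreducible matrices $P_{(n)}$ on $m+1$ states, a $\{0,1\}$-valued $f$, a state $x$ and thresholds $\mu_n$ such that $n\Lambda^*_{(n)}(\mu_n)\to r$ and $\Pr_x(S_n\ge n\mu_n+c)\to G_m(r)$.
\item For every nonconstant $f$ on a finite set there is an irreducible $P$ for which Theorem~\ref{thm:finite} fails with any shift smaller than $\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take $Q$ and $f$ from Example~\ref{ex:cycle}. For $n>r$ put $p=r/n$, $P_{(n)}=I+pQ$ and $\mu_n=1-c/n$. From state $1$, the event $S_n=n$ says that at most $m-1$ moves occur in $n$ trials of probability $p$, and its probability tends to $G_m(r)$.

The diagonal entries give $\Lambda_{(n)}(\theta)\ge\theta+\log(1-p)$, so $n\Lambda^*_{(n)}(\mu_n)\le-n\log(1-p)\to r$. For fixed $u\ge0$, the matrix tilted by $\theta=up$ equals $I+p(Q+u\diag(f)+O(p))$, so $\Lambda_{(n)}(up)/p\to\Lambda_Q(u)$. Thus $\liminf n\Lambda^*_{(n)}(\mu_n)\ge r(u-\Lambda_Q(u))$, which tends to $r$ as $u\to\infty$.

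(b) Let $P$ be a deterministic cycle through all the states, in which the $m$ states where $f$ exceeds its average are consecutive. Then $\Lambda(\theta)=\theta\pi(f)$, so $\Lambda^*(\mu)=\infty$ for $\mu>\pi(f)$. Yet from a suitable state $S_m=m\pi(f)+\delta$ with probability one.
\end{proof}

\subsection{A Reverse Bound}

Since the constants in Theorem~\ref{thm:finite} can be taken to be the same for all chains, it applies to every tilt of $P$ at once. The usual change of measure then gives a lower bound that is equally uniform. For irreducible $P$, the tilted matrix $P_\theta(x,y):=P(x,y)e^{\theta f(y)-\Lambda(\theta)}v_\theta(y)/v_\theta(x)$ has stationary mean $\Lambda'(\theta)$ and rate function
\[
I_\theta(\mu):=\sup_{t\in\mathbb R}\,\{t\mu-\Lambda(\theta+t)+\Lambda(\theta)\},
\]
see Section 2 of \citet{MA19}.

\begin{corollary}
Let $P$ be irreducible on $s$ states, let $f$ be nonconstant, and put $\Delta:=(s-1)(b-a)$. If $\theta\ge0$ and $\mu_1<\Lambda'(\theta)<\mu_2$ satisfy $nI_\theta(\mu_i)\ge4(s-1)$ for $i=1,2$, then
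\[
\max_x\Pr_x(S_n>n\mu_1-\Delta)\ge\tfrac12\,e^{-n\Lambda^*(\mu_2+\Delta/n)}.
\]
\end{corollary}
\begin{proof}
Markov's inequality gives $G_{s-1}(4(s-1))\le1/4$. By Theorem~\ref{thm:finite} for $f$ and for $-f$, the event $\{n\mu_1-\Delta<S_n<n\mu_2+\Delta\}$ has probability at least $1/2$ for the chain $P_\theta$, from any state. Start at a state $x$ that maximizes $v_\theta$. The density of the original law with respect to the tilted one is $e^{-\theta S_n+n\Lambda(\theta)}v_\theta(x)/v_\theta(X_n)$, and on this event it is at least $e^{-\theta(n\mu_2+\Delta)+n\Lambda(\theta)}\ge e^{-n\Lambda^*(\mu_2+\Delta/n)}$.
\end{proof}

\section{Chernoff Bound Under Doeblin's Condition}\label{sec:doeblin}

On a general space $v(X_n)$ may have arbitrarily many record lows. We will count only the passages below the $k$ quantiles of $v$ under $\nu$, since by A\,\ref{as:D} the chain cannot stay strictly between two consecutive quantiles for long. We must also avoid a union bound over time, because the chain may spend an arbitrarily long time in one well. For this reason we observe the chain only when $W$ has just reached a new level.

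\begin{proposition}\label{prop:doeblin}
In the setting of Theorem~\ref{thm:doeblin}, for all $r$,
\[
\Pr_q\Big(M_\theta\ge2k(\tau+1)\theta(b-a)+k\log\frac1{1-\kappa}+r\Big)\le G_k(r).
\]
\end{proposition}
\begin{proof}
We have $-B_-\le w\le B_+$, where $B_+:=\theta b-\Lambda(\theta)\ge0$ and $B_-:=\Lambda(\theta)+\epsilon-\theta a>0$. Put
\[
h:=(\tau+1)(B_++B_-)=(\tau+1)(\theta(b-a)+\epsilon),
\]
and take $\epsilon$ so small that $\eta e^h<1$.

\emph{Sampling.} For $j\ge0$ let $T_j:=\inf\{n\ge0:W_n\ge jh\}$, $\sigma_j:=T_j+\tau$ and $\calG_j:=\calF_{\sigma_j}$. Let $N$ be the first $j$ with $T_j=\infty$. It is finite almost surely, and $M\le Nh$. For $j<N$ put $Z_j:=X_{\sigma_j}$.

For $j<N$, the process $W$ is at most $jh+(\tau+1)B_+<(j+1)h$ up to time $\sigma_j$, so $\sigma_j<T_{j+1}$. The strong Markov property at $T_{j+1}$ and A\,\ref{as:D} give
\begin{equation}\label{eq:small}
\Pr_q(j+1<N,\ Z_{j+1}\in U\mid\calG_j)\le\eta\quad\text{if }\nu(U)\le1/k.
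\end{equation}
Furthermore $W_{\sigma_j}-jh$ lies in $[-\tau B_-,(\tau+1)B_+]$, an interval of length at most $h$. So $W_{\sigma_{j+\ell}}-W_{\sigma_j}\ge(\ell-1)h$ whenever $j+\ell<N$, and Lemma~\ref{lem:ville} gives
\begin{equation}\label{eq:climb}
\Pr_q\big(j+\ell<N,\ v(Z_{j+\ell})\ge v(Z_j)\mid\calG_j\big)\le e^{-(\ell-1)h},\quad\text{for }\ell\ge0.
\end{equation}
Both estimates remain true when $j$ is replaced by a stopping time of $(\calG_j)$.

\emph{Quantiles.} Let $t_0:=\infty$ and $t_k:=0$, and choose $t_1\ge\dots\ge t_{k-1}\ge1$ with $\nu(v>t_i)\le i/k\le\nu(v\ge t_i)$. Each of the sets
\[
U_i:=\{x:t_i<v(x)<t_{i-1}\},\quad 1\le i\le k,
\]
has $\nu(U_i)\le1/k$. Put $J_0:=0$, and let $J_i$ be the first $j\ge J_{i-1}$ such that $j=N$ or $v(Z_j)\le t_i$. These are stopping times of $(\calG_j)$, and $J_k=N$ because $v>0$.

\emph{The length of one stage.} Fix $i$, write $J=J_{i-1}$, and suppose that $J_i-J>n$ for an integer $n\ge0$. Then $J+n<N$, the values $v(Z_J),\dots,v(Z_{J+n})$ all exceed $t_i$, and $v(Z_J)\le t_{i-1}$. Let $\ell$ be the largest index in $\{0,\dots,n\}$ with $v(Z_{J+\ell})\ge v(Z_J)$. The points $Z_{J+\ell+1},\dots,Z_{J+n}$ then lie in $U_i$. Summing over $\ell$, and using \eqref{eq:climb} once and \eqref{eq:small} $n-\ell$ times, we find
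\[
\Pr_q(J_i-J>n\mid\calG_J)\le\sum_{\ell=0}^ne^{-(\ell-1)h}\eta^{n-\ell}\le\frac{e^{-(n-1)h}}{1-\eta e^h}.
\]
Put $c:=-\log(1-\eta e^h)$. For $y\ge0$, the choice $n=\lfloor2+(c+y)/h\rfloor$ gives
\[
\Pr_q\big(h(J_i-J_{i-1})>2h+c+y\mid\calG_{J_{i-1}}\big)\le e^{-y}.
\]
Since $M\le\sum_{i=1}^kh(J_i-J_{i-1})$, Lemma~\ref{lem:sum} yields $\Pr_q(M\ge k(2h+c)+r)\le G_k(r)$. Now let $\epsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:doeblin}]
Combine Proposition~\ref{prop:doeblin} with \eqref{eq:reduce}. The function $e^rG_k(r)$ is nondecreasing, so $G_k(r-c)\le e^cG_k(r)$ for $c\ge0$, and this turns the logarithmic term into the factor $(1-\kappa)^{-k}$.
\end{proof}

The next example shows that the restriction on the tilt cannot be dropped, even for chains that mix in a bounded number of steps.

\begin{example}\label{ex:tunnel}
On $\{0,\dots,2L\}$ let the chain move from $x<2L$ to $x+1$ or to $0$ with equal probabilities, and from $2L$ to $0$. Each $P^3(x,\cdot)$ is within $1/8$ of the stationary distribution, so A\,\ref{as:D} holds with $k=8$, $\tau=3$ and $\eta=1/4$ for all $L$. Let $f(x)=1\{x>L\}$. The average of $f$ over any cycle is below $1/2$, so $\Lambda^*(3/4)=\infty$. Yet $\Pr_L(S_L=L)>0$. A bound that tends to zero with $n\Lambda^*(\mu)\to\infty$ therefore needs a shift of at least $L/4$.
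\end{example}

\section{Chernoff Bound for Finite Rank and Quantum Chains}\label{sec:rank}

In this section $B:=\theta(b-a)$, so that $w\le B$. The \emph{ladder epochs} are the times $n\ge1$ at which $W_n$ exceeds all its earlier values, and the \emph{ladder heights} $y_1,y_2,\dots\in(0,B]$ are the corresponding increases of the running maximum. By Lemma~\ref{lem:ville} there are finitely many of them, and $M=\sum_iy_i$.

\subsection{Finite Rank}

We will round the ladder heights at random to $0$ or $B$, in a way that preserves $\E_x e^M$. The rounded sum has a rational generating function, which we compare with a Blaschke product. This comparison is classical, and related estimates were applied to powers of Markov maps by \citet{SRW15}.

\begin{lemma}\label{lem:blaschke}
Let $g$ be a ratio of two polynomials of degree at most $d$, with no poles in $|z|<e^B$ and with $|g|\le1$ on the unit circle. Then
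\[
|g(z)|\le\Big(\frac{e^Bz-1}{e^B-z}\Big)^d,\quad\text{for }1\le z<e^B.
\]
\end{lemma}
\begin{proof}
After cancelling common factors we can write $g(z)=u(z)/\prod_{i=1}^d(1-\alpha_iz)$, where $\deg u\le d$ and $|\alpha_i|\le e^{-B}$, some $\alpha_i$ possibly being zero. The function $u(z)/\prod_i(z-\bar\alpha_i)$ is analytic on $|z|\ge1$, including at infinity, and has modulus $|g|$ on the unit circle. By the maximum principle $|g(z)|\le\prod_i|z-\bar\alpha_i|/|1-\alpha_iz|$ for $1\le z<e^B$. The identity
\[
\Big|\frac{z-\bar\alpha}{1-\alpha z}\Big|^2=1+\frac{(z^2-1)(1-|\alpha|^2)}{|1-\alpha z|^2}
\]
shows that, for a given $|\alpha|$, a factor is largest when $\alpha\ge0$. Finally $(z-\alpha)/(1-\alpha z)$ is nondecreasing in $\alpha\in[0,e^{-B}]$.
\end{proof}

\begin{proposition}\label{prop:rank}
Assume A\,\ref{as:rank}. For all $\theta>0$ and $0\le\lambda<1$,
\[
\E_qe^{\lambda M_\theta}\le\Big(\frac{1+\lambda e^B}{1-\lambda}\Big)^d.
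\]
\end{proposition}
\begin{proof}
It suffices to treat a fixed initial state $x$. Given the trajectory, mark the ladder epochs independently, the $i$th with probability $(e^{y_i}-1)/(e^B-1)$. Let $N$ be the number of marks, and $g(z):=\E_xz^N$. For $0\le\lambda\le1$, convexity of the exponential gives
\begin{equation}\label{eq:round}
g\big(1+\lambda(e^B-1)\big)=\E_x\prod_i\big(1-\lambda+\lambda e^{y_i}\big)\ge\E_xe^{\lambda M},
\end{equation}
with equality at $\lambda=1$. In particular $g(e^B)=\E_xe^M<\infty$, so the power series $g$ converges on $|z|\le e^B$.

Let $\sigma$ be the first marked epoch, and define $H\phi(x'):=\E_{x'}[\phi(X_\sigma);\sigma<\infty]$. We claim that $H\calV\subseteq\calV$. For $\phi\in\calV$, the function
\[
x'\mapsto\E_{x'}\big[F(f(X_1),\dots,f(X_n))\,\phi(X_n)\big]
\]
belongs to $\calV$ when $F$ is a product of bounded measurable functions of one variable, by $n$ applications of A\,\ref{as:rank}. A finite dimensional space of functions is closed under pointwise limits, so the monotone class theorem extends this to all bounded measurable $F$. The conditional probability that $\sigma=n$, given the trajectory, is such an $F$. Summing over $n$ proves the claim.

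At time $\sigma$ the process $W$ equals its running maximum, so the strong Markov property gives $\Pr_x(N\ge j)=H^j\one(x)$. Hence, for small $z$,
\[
g(z)=\big((I-zH)^{-1}(I-H)\one\big)(x),
\]
where $H$ acts on $\calV$. By Cramer's rule $g$ is a ratio of polynomials of degree at most $d$. It has no poles in $|z|<e^B$, and as a probability generating function it is bounded by $1$ on the unit circle. At $z=1+\lambda(e^B-1)$ the ratio in Lemma~\ref{lem:blaschke} equals $(1+\lambda e^B)/(1-\lambda)$, and \eqref{eq:round} completes the proof.
\end{proof}

\subsection{Quantum Trajectories}

Here $v$ is given by a positive definite matrix. We will compress the large gaps in its spectrum with an operator concave function. We use Jensen's operator inequality in the following form \citep{HP03}. If $\psi$ is continuous and operator concave on $[0,\infty)$ with $\psi(0)\ge0$, then for finitely many $A_j\succeq0$ and $C_j$ with $\sum_jC_j^*C_j\preceq I$,
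\begin{equation}\label{eq:jensen}
\sum_jC_j^*\psi(A_j)C_j\preceq\psi\Big(\sum_jC_j^*A_jC_j\Big).
\end{equation}

\begin{lemma}\label{lem:pick}
Let $u_1,\dots,u_D>0$ and $0<\lambda<1$, and put $\gamma:=(1+\lambda)/(1-\lambda)$. There is a continuous, operator monotone and operator concave function $\psi$ on $[0,\infty)$ such that $(\gamma^2e^B)^{-D}\le\psi\le1$ and
\[
\psi(e^yu_i)\ge e^{\lambda y}\psi(u_i),\quad\text{for }1\le i\le D,\ 0\le y\le B.
\]
\end{lemma}
\begin{proof}
Let $[c_j,c_j']$ be the connected components of $\bigcup_i[u_i/\gamma,\gamma e^Bu_i]$, and put
\[
\psi(u):=\prod_j\frac{u+c_j}{u+c_j'}.
\]
The residue at $-c_j'$ is $(c_j-c_j')\prod_{l\ne j}(c_l-c_j')/(c_l'-c_j')$, which is negative because the intervals are disjoint. So $\psi(u)=1-\sum_j\beta_j/(u+c_j')$ with $\beta_j>0$, and this is operator monotone and operator concave. Its values lie between $1$ and $\psi(0)=\prod_jc_j/c_j'\ge(\gamma^2e^B)^{-D}$. Finally
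\[
\frac{d\log\psi(u)}{d\log u}=\sum_j\Big(\frac u{u+c_j}-\frac u{u+c_j'}\Big)
\]
is a sum of nonnegative terms. If $u\in[u_i,e^Bu_i]$, then some component contains $[u/\gamma,\gamma u]$, and its term is at least $(\gamma-1)/(\gamma+1)=\lambda$.
\end{proof}

\begin{proposition}\label{prop:quantum}
For a quantum trajectory in dimension $D$, all $\theta>0$, all $0<\lambda<1$ and all $R$,
\[
\Pr_q(M_\theta\ge R)\le e^{DB}\Big(\frac{1+\lambda}{1-\lambda}\Big)^{2D}e^{-\lambda R}.
\]
\end{proposition}
\begin{proof}
For a word of outcomes $\omega=(i_1,\dots,i_n)$ write $L_\omega:=L_{i_n}\cdots L_{i_1}$ and $W(\omega):=\sum_jw(i_j)$. Then $v(i,\varrho)=\tr(\varrho V)$, where
\[
V:=\sum_\omega e^{W(\omega)}L_\omega^*L_\omega\succeq I,
\]
and the sum is over all finite words, including the empty one. Let $\Omega$ be the set of words that end at their first ladder epoch. No word in $\Omega$ is a prefix of another, so
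\[
\sum_{\omega\in\Omega}L_\omega^*L_\omega\preceq I,\qquad\sum_{\omega\in\Omega}L_\omega^*\big(e^{W(\omega)}V\big)L_\omega\preceq V,
\]
the second sum being a part of the series for $V$. Take $\psi$ from Lemma~\ref{lem:pick} for the eigenvalues of $V$. Since $0<W(\omega)\le B$ on $\Omega$,
\[
\sum_{\omega\in\Omega}e^{\lambda W(\omega)}L_\omega^*\psi(V)L_\omega\preceq\sum_{\omega\in\Omega}L_\omega^*\psi\big(e^{W(\omega)}V\big)L_\omega\preceq\psi(V).
\]
The last step applies \eqref{eq:jensen} and the operator monotonicity of $\psi$ to each finite subset of $\Omega$.

It follows that $e^{\lambda W_n}\tr(\varrho_n\psi(V))$, sampled at time $0$ and at the successive ladder epochs, and set to zero when there are no more of them, is a nonnegative supermartingale. It starts at a value of at most $1$, and on $\{M\ge R\}$ it reaches $e^{\lambda R}(\gamma^2e^B)^{-D}$. Ville's inequality gives the result.
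\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
In both cases Propositions~\ref{prop:rank} and~\ref{prop:quantum} give
\[
\Pr_q(M_\theta\ge R)\le\Big(\frac{2e^B}{1-\lambda}\Big)^de^{-\lambda R}.
\]
Take $R=n(\theta\mu-\Lambda(\theta))+2dB$. For $\lambda\ge1/2$ we have $e^{dB-2\lambda dB}\le1$. By \eqref{eq:reduce}, and after optimizing over $\theta$, the probability in the theorem is at most $(2/(1-\lambda))^de^{-\lambda r}$. This settles the case $r=\infty$. For $2d\le r<\infty$ choose $\lambda=1-d/r$. For $d\le r<2d$ the claimed bound exceeds $1$.
\end{proof}

\begin{example}\label{ex:quantum}
Let $D\ge2$, and write $\mathbb C^D=\mathbb C^{D-1}\oplus\mathbb Ce_0$. Let $J$ be the nilpotent Jordan block of size $D-1$, and $C:=e^{-p(I+J)/2}$ with $p>0$, which is a contraction. Give the value $f=1$ to the outcome with matrix $C\oplus0$. Complete the family with matrices whose range lies in $\mathbb Ce_0$, and give them the value $f=0$. After a $0$ has occurred all later values are $0$, so $\Lambda(\theta)=(\theta-p)^+$ for $\theta\ge0$, and $\Lambda^*(\mu)=p\mu$ on $[0,1]$. With $p=r/n$ we have $n\Lambda^*(1-c/n)\to r$ for any fixed shift $c$, while from a suitable pure state
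\[
\Pr(S_n=n)=\|C^n\|^2\ge\frac{(r/2)^{2D-4}}{((D-2)!)^2}\,e^{-r}.
\]
This power of $r$ is twice the largest one that Theorem~\ref{thm:finite} permits for a classical chain on $D$ states.
\end{example}

\section{A Multiplicative Ergodic Theorem Uniform in the Kernel}\label{sec:ergodic}

Under their positivity assumptions, \citet{MA19} showed that the scaled log-moment generating function converges to $\Lambda$ uniformly in $\theta$, with an error that depends on $P$. From the worst initial state, the maximal inequalities above give convergence that is uniform in $P$.

\begin{theorem}\label{thm:ergodic}
Let $\theta\in\mathbb R$ and $B:=|\theta|(b-a)$. For all $n\ge1$ we have
\[
0\le\Lambda_n(\theta)-\Lambda(\theta)\le\frac{1+C_n}{n},
\]
where one may take
\begin{enumerate}[label=(\alph*)]
\item $C_n=(s-1)\big(B+\log(1+nB)\big)$ for any chain on $s$ states;
\item $C_n=k\big(2(\tau+1)B+\log\frac{1+nB}{1-\kappa}\big)$ under A\,\ref{as:D}, if $\kappa:=\eta e^{(\tau+1)B}<1$;
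\item $C_n=d\big(B+\log(2+2nB)\big)$ under A\,\ref{as:rank}.
\end{enumerate}
\end{theorem}
\begin{proof}
The lower bound holds because $\Lambda=\inf_n\Lambda_n$. For the upper bound we may assume that $\theta>0$, replacing $f$ by $-f$ if necessary. Since $\theta S_n-n\Lambda(\theta)$ is at most $nB$ and at most $M_\theta$, for $0<\lambda<1$ we have
\[
n\big(\Lambda_n(\theta)-\Lambda(\theta)\big)\le(1-\lambda)nB+\log\sup_x\E_xe^{\lambda M_\theta}.
\]
Choose $1-\lambda=1/(1+nB)$, so that the first term is at most $1$. A variable with tail $G_m$ has exponential moment $(1-\lambda)^{-m}$. Propositions~\ref{prop:finite}, \ref{prop:doeblin} and~\ref{prop:rank} therefore bound the second term by $C_n$ in the three cases. In case (a), if $f\le\pi(f)$ everywhere, then $M_\theta=0$ and the bound is immediate.
\end{proof}

\begin{thebibliography}{}

\bibitem[Aldous and Shepp(1987)]{AS87}
Aldous, D. and Shepp, L. (1987). The least variable phase type distribution is Erlang. {\em Comm. Statist. Stochastic Models}, 3:467--473.

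\bibitem[Asmussen(1995)]{Asmussen95}
Asmussen, S. (1995). Stationary distributions for fluid flow models with or without Brownian noise. {\em Comm. Statist. Stochastic Models}, 11:21--49.

\bibitem[Chernoff(1952)]{Chernoff52}
Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. {\em Ann. Math. Statist.}, 23:493--507.

\bibitem[Chung et~al.(2012)]{CLLM12}
Chung, K.-M., Lam, H., Liu, Z., and Mitzenmacher, M. (2012). Chernoff-Hoeffding bounds for Markov chains: generalized and simplified. arXiv:1201.0559.

\bibitem[Davisson et~al.(1981)]{DLS81}
Davisson, L.~D., Longo, G., and Sgarro, A. (1981). The error exponent for the noiseless encoding of finite ergodic Markov sources. {\em IEEE Trans. Inform. Theory}, 27:431--438.

\bibitem[Dembo and Zeitouni(1998)]{DZ98}
Dembo, A. and Zeitouni, O. (1998). {\em Large deviations techniques and applications}. Springer, second edition.

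\bibitem[Doob(1953)]{Doob53}
Doob, J.~L. (1953). {\em Stochastic processes}. Wiley.

\bibitem[Duffield(1994)]{Duffield94}
Duffield, N.~G. (1994). Exponential bounds for queues with Markovian arrivals. {\em Queueing Systems}, 17:413--430.

\bibitem[Fan et~al.(2021)]{FJS21}
Fan, J., Jiang, B., and Sun, Q. (2021). Hoeffding's inequality for general Markov chains and its applications to statistical learning. {\em J. Mach. Learn. Res.}, 22.

\bibitem[Girotti et~al.(2023)]{GGG23}
Girotti, F., Garrahan, J.~P., and Gu\c{t}\u{a}, M. (2023). Concentration inequalities for output statistics of quantum Markov processes. {\em Ann. Henri Poincar\'e}, 24.

\bibitem[Hansen and Pedersen(2003)]{HP03}
Hansen, F. and Pedersen, G.~K. (2003). Jensen's operator inequality. {\em Bull. London Math. Soc.}, 35:553--564.

\bibitem[He et~al.(2019)]{HHHT19}
He, Q.-M., Horv\'ath, G., Horv\'ath, I., and Telek, M. (2019). Moment bounds of PH distributions with infinite or finite support based on the steepest increase property. {\em Adv. in Appl. Probab.}, 51:168--183.

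\bibitem[Heller(1965)]{Heller65}
Heller, A. (1965). On stochastic processes derived from Markov chains. {\em Ann. Math. Statist.}, 36:1286--1291.

\bibitem[Hiai et~al.(2007)]{HMO07}
Hiai, F., Mosonyi, M., and Ogawa, T. (2007). Large deviations and Chernoff bound for certain correlated states on a spin chain. arXiv:0706.2141.

\bibitem[Howard and Matheson(1972)]{HM72}
Howard, R.~A. and Matheson, J.~E. (1972). Risk-sensitive Markov decision processes. {\em Management Sci.}, 18:356--369.

\bibitem[Iscoe et~al.(1985)]{INN85}
Iscoe, I., Ney, P., and Nummelin, E. (1985). Large deviations of uniformly recurrent Markov additive processes. {\em Adv. in Appl. Math.}, 6:373--412.

\bibitem[Kachaiev(2026)]{Kachaiev26}
Kachaiev, O. (2026). A short operator proof of Hoeffding inequalities for Markov chains. arXiv:2609.23098.

\bibitem[Kontoyiannis and Meyn(2003)]{KM03}
Kontoyiannis, I. and Meyn, S.~P. (2003). Spectral theory and limit theorems for geometrically ergodic Markov processes. {\em Ann. Appl. Probab.}, 13:304--362.

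\bibitem[Le\'on and Perron(2004)]{LP04}
Le\'on, C.~A. and Perron, F. (2004). Optimal Hoeffding bounds for discrete reversible Markov chains. {\em Ann. Appl. Probab.}, 14:958--970.

\bibitem[Lezaud(1998)]{Lezaud98}
Lezaud, P. (1998). Chernoff-type bound for finite Markov chains. {\em Ann. Appl. Probab.}, 8:849--867.

\bibitem[Moulos(2019)]{Moulos19}
Moulos, V. (2019). Optimal best Markovian arm identification with fixed confidence. arXiv:1912.00636.

\bibitem[Moulos(2020)]{Moulos20}
Moulos, V. (2020). A Hoeffding inequality for finite state Markov chains and its applications to Markovian bandits. arXiv:2001.01199.

\bibitem[Moulos and Anantharam(2019)]{MA19}
Moulos, V. and Anantharam, V. (2019). Optimal Chernoff and Hoeffding bounds for finite state Markov chains. arXiv:1907.04467.

\bibitem[O'Cinneide(1999)]{OC99}
O'Cinneide, C.~A. (1999). Phase-type distributions: open problems and a few properties. {\em Comm. Statist. Stochastic Models}, 15:731--757.

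\bibitem[Paulin(2015)]{Paulin15}
Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. {\em Electron. J. Probab.}, 20, no. 79.

\bibitem[Szehr et~al.(2015)]{SRW15}
Szehr, O., Reeb, D., and Wolf, M.~M. (2015). Spectral convergence bounds for classical and quantum Markov processes. {\em Comm. Math. Phys.}, 333:565--595.

\bibitem[Ville(1939)]{Ville39}
Ville, J. (1939). {\em \'Etude critique de la notion de collectif}. Gauthier-Villars.

\bibitem[Watanabe and Hayashi(2017)]{WH17}
Watanabe, S. and Hayashi, M. (2017). Finite-length analysis on tail probability for Markov chain and application to simple hypothesis testing. {\em Ann. Appl. Probab.}, 27:811--845.

\bibitem[Wu(2000)]{Wu00}
Wu, L. (2000). A deviation inequality for non-reversible Markov processes. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 36:435--445.

\end{thebibliography}

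\end{document}
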